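# Monotone Gradient Estimators for Zeroth-Order Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS update needs the curvature condition, and the known guarantees for gradient estimators tie the sampling radius to the step length. We ask how many function values an estimator needs to satisfy this condition for every step and every $\mu$-strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient. Let $\kappa=L/\mu$. A fixed stencil needs at least $((\kappa+1)/(2\sqrt\kappa))^{(n-1)/2}$ points, even if the values are combined nonlinearly. Our main result is that adaptive sampling removes this exponential cost. We construct deterministic, globally strongly monotone estimators that use $\mathcal O(n^3\kappa^2\log(2\kappa))$ and $\mathcal O(n^9\log^2(n\kappa))$ values, respectively. For fixed $\kappa>1$, we also show that every monotone estimator needs $(1/2-o(1))n^2$ values, the cost of a finite-difference Hessian.

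*2020 Mathematics Subject Classification.* 90C56, 90C53, 65D25.

*Keywords.* Derivative-free optimization, curvature condition, monotone operator, adaptive sampling, oracle complexity.

## 1. Introduction

Many models in sparse regression, classification and parameter tuning lead to the composite problem
$$\min_{x\in\mathbb R^n} f(x)+h(x),\tag{1.1}$$
where $h$ is a known proper closed convex function and $f$ is smooth but accessible only through its values. A zeroth-order quasi-Newton method replaces $\nabla f$ by an estimate $g$. It then passes pairs $s=x'-x$, $y=g(x')-g(x)$ to the BFGS update, which preserves positive definiteness exactly when
$$y^\top s>0.\tag{1.2}$$
The gradient of a strongly convex function satisfies the curvature condition (1.2) for every nonzero step. An estimate of it need not.

Berahas et al. [4] compared the errors of the standard estimators, and Berahas, Byrd and Nocedal [3] developed a finite-difference quasi-Newton method for noisy functions. Xie, Byrd and Nocedal [16] protected the update from gradient errors by lengthening short steps. Bollapragada and Wild [6] derived conditions under which finite differences satisfy (1.2). For their proximal Newton-type framework for (1.1), Liu and Fan [10, Section 6.1] proved such conditions for forward differences and for Gaussian and spherical smoothing.

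These guarantees require the step to dominate the gradient error. In [10], the radius at an iterate is bounded in terms of the next step, which has not yet been computed. Exact Gaussian smoothing [14] needs no such restriction, since it yields the gradient of a strongly convex function, but it uses infinitely many values. This suggests a question that we have not found in the literature: *how many function values does it take to guarantee (1.2) for all steps at once?*

The closest analogues we know come from numerical PDEs. Motzkin and Wasow [12] showed that positive difference schemes need wider stencils as ellipticity deteriorates. Mirebeau [11] used adaptive anisotropic stencils to impose convexity on planar grids.

**Contributions.** The answer depends on whether the sample points may react to the values already seen.

First, we introduce in Section 2 a framework that averages simplex gradients over shrinking radii. The directions at each radius correct the curvature errors made at larger radii. Correcting on well-separated scales is an idea that goes back to Nash [13], and steering a running average follows Blackwell [5].

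Second, we construct two estimators with $y^\top s\ge\frac\mu2\|s\|^2$ for all steps. One uses $\mathcal O(n^3\kappa^2\log(2\kappa))$ values and also satisfies $\|y\|^2\le(L+\mu)y^\top s$ (Theorem 3.2). The other uses $\mathcal O(n^9\log^2(n\kappa))$ values (Theorem 3.5).

Third, we prove that a fixed stencil needs exponentially many points in $n$, and at least a positive power of $\kappa$ even when $n=2$ (Theorem 4.3). Adaptivity therefore gives an exponential gain in each parameter.

Fourth, we prove that even adaptive estimators need $(1/2-o(1))n^2$ values (Theorem 4.4). The usual budget of $\mathcal O(n)$ values per gradient cannot guarantee (1.2).

**Notations and assumptions.** Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}P=(P+P^\top)/2$. The class of functions on $\mathbb R^n$ with $1$-Lipschitz gradient is $\mathcal C$. Function values are exact.

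**Assumption 1.1.** The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, where $0<\mu<L$ are known.

Put $\kappa=L/\mu$ and $\rho=(\kappa-1)/(\kappa+1)$. Assumption 1.1 is equivalent to
$$f=\tfrac{L+\mu}{4}\|\cdot\|^2+\tfrac{L-\mu}{2}\psi,\qquad \psi\in\mathcal C.\tag{1.3}$$

**Definition 1.2.** An *estimator with $N$ values* samples $f(x+u_1),\dots,f(x+u_N)$, where each displacement $u_j$ is a function of the preceding values. It returns a function $g(x)$ of these values. Adding an affine function with slope $a$ to $f$ must leave the displacements unchanged and add $a$ to $g(x)$.

The estimator has a *fixed stencil* if its displacements are constant. It is *monotone* if $y^\top s\ge0$ for all $x,x'$ and all $f$ satisfying Assumption 1.1.

An estimator keeps no memory between calls. It need not be linear or continuous in the values.

## 2. A Unified Adaptive Sampling Framework

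This section describes the common form of our estimators for $\psi\in\mathcal C$. We then show that their adaptive choices can be treated as constants when curvature is measured.

For a symmetric positive definite matrix $V$ with columns $v_j$ and a radius $\tau>0$, define the simplex gradient
$$G(x;V,\tau)=V^{-1}\left(\frac{\psi(x+\tau v_j)-\psi(x-\tau v_j)}{2\tau}\right)_{j=1}^n .$$
Its Jacobian in $x$ is $V^{-1}R$, where $R=R(x;V,\tau)$ has rows
$$\frac{(\nabla\psi(x+\tau v_j)-\nabla\psi(x-\tau v_j))^\top}{2\tau}.$$
Let $\widehat R$ be obtained by replacing these gradients with coordinate forward differences of radius $\zeta\tau$. Together, $G$ and $\widehat R$ cost $2n(n+1)$ values, and
$$\|R\|_F\le\|V\|_F,\qquad \|\widehat R-R\|_F\le n\zeta.\tag{2.1}$$

**Algorithm 1** (adaptive sampling framework).

*Input:* $x$, $\Delta>0$, $\beta\in(0,1)$, and a fixed initial state $\theta_0$.

For a prescribed number of rounds $t=0,1,\dots$:

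1. Set $\Delta_t=\beta^{t+1}\Delta$.
2. Sample $\psi$ at finitely many points of the form $x+\Delta_tu(\theta_t)$.
3. Compute simplex gradients $G_{t,i}$, weights $\lambda_{t,i}$, and the next state $\theta_{t+1}$.

*Output:* $g(x)=\sum_{t,i}\lambda_{t,i}G_{t,i}$.

The states belong to an open subset of a Euclidean space, and the maps $u(\cdot)$ are locally Lipschitz. Set
$$\psi_{x,\tau}(u)=\tau^{-2}\big(\psi(x+\tau u)-\psi(x)-\tau\nabla\psi(x)^\top u\big).$$
Call a quantity $Z(x,\theta,\tau)$ *regular* if it is a fixed locally Lipschitz function of $\theta$ and of finitely many numbers $\psi_{x,\tau}(u(\theta))$. For example, $\widehat R$ and $(G-\nabla\psi(x))/\tau$ are regular when $V$ is a locally Lipschitz function of $\theta$.

We have $|\psi_{x,\tau}(u)|\le\|u\|^2/2$ and $\|\nabla_u\psi_{x,\tau}(u)\|\le\|u\|$. Also, $\psi_{x,\tau}(u)$ is $(2\|u\|/\tau)$-Lipschitz in $x$. Hence, on a compact set of states, a regular quantity satisfies
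$$\|Z\|\le C,\qquad \|Z(x,\theta,\tau)-Z(x',\theta',\tau)\|\le C\Big(\frac{\|x-x'\|}{\tau}+\|\theta-\theta'\|\Big),\tag{2.2}$$
with $C$ independent of $\psi$ and $\tau$.

**Assumption 2.1.** In each round, $\lambda_{t,i}$, $(G_{t,i}-\nabla\psi(x))/\Delta_t$ and $\theta_{t+1}$ are regular functions of $(x,\theta_t,\Delta_t)$. The weights of a complete run sum to one. For the class of functions $\psi$ under consideration, the states stay in a compact set independent of $\psi,x,\Delta$ and $\beta$.

Fix $x$, and evaluate round $t$ at both $x$ and $x'$ using the state $\theta_t(x)$ from the run at $x$. With this convention, define the *frozen increment*
$$Y_t=\sum_i\lambda_{t,i}(x)\big[G_{t,i}(x')-G_{t,i}(x)\big]+\sum_i\big[\lambda_{t,i}(x')-\lambda_{t,i}(x)\big]\big[G_{t,i}(x')-\nabla\psi(x')\big].\tag{2.3}$$

**Lemma 2.2.** *Let Assumption 2.1 hold and let $\delta>0$. There is $\beta$, independent of $\psi$ and $\Delta$, for which all samples lie within distance $\Delta$ of $x$, the map $g$ is Lipschitz, $\|g-\nabla\psi\|\le\Delta$, and*
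$$\Big\|g(x')-g(x)-\sum_tY_t\Big\|\le\delta\|x'-x\|\qquad\text{for all }x,x'.\tag{2.4}$$

*Proof.* Put $\mathcal E_t(x,\theta)=\sum_i\lambda_{t,i}(G_{t,i}-\nabla\psi(x))$. Then $\mathcal E_t/\Delta_t$ is regular and
$$g(x)=\nabla\psi(x)+\sum_t\mathcal E_t(x,\theta_t(x)).$$
Choose one constant $C$ in (2.2) for all rounds, and let $\Lambda_t$ be the Lipschitz constant of $x\mapsto\theta_t(x)$. We have $\Lambda_0=0$ and $\Lambda_{t+1}\le C/\Delta_t+C\Lambda_t$. If $2C\beta\le1$, induction gives $\Delta_t\Lambda_t\le2C\beta$. In particular, $g$ is Lipschitz.

Since the weights of the run at $x$ sum to one, the vector in (2.4) equals
$$\sum_t\big[\mathcal E_t(x',\theta_t(x'))-\mathcal E_t(x',\theta_t(x))\big].$$
Each term has norm at most $C\Delta_t\Lambda_t\|x'-x\|\le2C^2\beta\|x'-x\|$. Moreover, $\|\mathcal E_t\|\le C\beta\Delta$ and the vectors $u(\theta_t)$ are bounded. All claims follow for small $\beta$. ∎

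Because $g$ is Lipschitz, it is absolutely continuous on segments. It therefore suffices to bound $\|y\|/\|s\|$ or $y^\top s/\|s\|^2$ in the limit $x'\to x$, at every $x$.

For $f=\frac a2\|\cdot\|^2+b\psi$, we estimate $\nabla f(x)$ by $ax+bg(x)$. Regular quantities are unaffected by affine terms. Thus this estimate is $b$ times the output at the origin for the function $u\mapsto(f(x+u)-\frac a2\|u\|^2)/b$, and it satisfies Definition 1.2.

## 3. Curvature Properties of Algorithm 1

We now specify the rounds in two ways. The first controls the whole Jacobian of $g$. The second controls it from below, at a cost polylogarithmic in $\kappa$.

### 3.1. Two-sided curvature bounds

The directions are chosen by a spectral barrier, in the spirit of Batson, Spielman and Srivastava [2] and of the online interpretation in [1].

Let $0<\epsilon\le1/2$, and set
$$\eta=\epsilon/4,\qquad T=\lceil n\eta^{-2}\log(1/\eta)\rceil,\qquad \zeta=\eta/(n\sqrt{2T}).$$
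For symmetric $A$, let $\sigma(A)>\lambda_{\max}(A)$ be the solution of $\operatorname{tr}(\sigma I-A)^{-1}=\eta$. The function $\sigma$ is monotone in the semidefinite order and satisfies $\sigma(A+cI)=\sigma(A)+c$. It is therefore $1$-Lipschitz.

The state is a symmetric matrix, starting from $A_0=0$. For $t=0,\dots,T-1$, round $t$ proceeds as follows.

1. Set $\sigma_t=\sigma(A_t)$, $D_t=\sigma_tI-A_t$ and $V_t=D_t^{-1/2}$.
2. Return $G(x;V_t,\Delta_t)$ with weight $1/T$.
3. Project $\widehat R(x;V_t,\Delta_t)$ onto the Frobenius ball of radius $\sqrt\eta$, and call the result $S_t$.
4. Set $J_t=V_t^{-1}S_t$ and $A_{t+1}=A_t+J_tJ_t^\top$.

**Lemma 3.1.** *In every run, $\sigma_0\le\dots\le\sigma_T\le(1+2\eta)^2T$.*

*Proof.* The matrices $A_t$ increase, and hence so do the $\sigma_t$. Since $\|S_t\|_F^2\le\eta$, the matrix
$$D_{t+1}-(\sigma_{t+1}-\sigma_t)I=D_t^{1/2}(I-S_tS_t^\top)D_t^{1/2}$$
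is positive definite, with determinant at least $(1-\eta)\det D_t$. Concavity of $\log\det$ and $\operatorname{tr}D_{t+1}^{-1}=\eta$ give
$$\eta(\sigma_{t+1}-\sigma_t)\le\log\det D_{t+1}-\log\det D_t+\frac{\eta}{1-\eta}.$$
Sum over $t$, using $\sigma_0=n/\eta$ and $D_T\preceq\sigma_TI$:
$$\eta\sigma_T-n\le n\log\frac{\eta\sigma_T}{n}+\frac{T\eta}{1-\eta}.$$
The inequality $\log z\le\eta z-1+\log(1/\eta)$ now yields
$$(1-\eta)\sigma_T\le\frac n\eta\log\frac1\eta+\frac{T}{1-\eta}\le\frac{T}{(1-\eta)^2}.$$
Finally, $(1-\eta)^{-3/2}\le1+2\eta$ for $\eta\le1/8$. ∎

**Theorem 3.2.** *Let $\Delta>0$.*

*(i) For $0<\epsilon\le1/2$, there is an estimator with $\mathcal O(n^3\epsilon^{-2}\log(1/\epsilon))$ values that is $(1+\epsilon)$-Lipschitz and satisfies $\|g-\nabla\psi\|\le\Delta$ for every $\psi\in\mathcal C$.*

*(ii) Under Assumption 1.1, there is an estimator with $\mathcal O(n^3\kappa^2\log(2\kappa))$ values such that $\|g-\nabla f\|\le L\Delta$ and, for all $x,x'$,*
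$$y^\top s\ge\tfrac\mu2\|s\|^2,\qquad\|y\|^2\le(L+\mu)\,y^\top s.\tag{3.1}$$

*Proof.* (i) Lemma 3.1 gives $0\preceq A_t\preceq2TI$ and $\|V_t^{-1}\|\le\sqrt{2T}$. Thus Assumption 2.1 holds, and we apply Lemma 2.2 with $\delta=\eta$.

Write $R_t=R(x;V_t,\Delta_t)$. By (2.1), $\|R_t\|_F^2\le\|V_t\|_F^2=\eta$, so the projection does not increase the error of $\widehat R$. Hence $\|V_t^{-1}R_t-J_t\|\le\eta$. The weights are constant, so
$$Y_t=T^{-1}V_t^{-1}R_ts+o(\|s\|).$$
For every unit vector $v$, the Cauchy–Schwarz inequality gives
$$\Big\|\frac1T\sum_tJ_t^\top v\Big\|^2\le\frac{v^\top A_Tv}{T}\le(1+2\eta)^2.$$
By (2.4), $\limsup_{x'\to x}\|y\|/\|s\|\le1+4\eta=1+\epsilon$. The number of values is $2n(n+1)T$.

(ii) Apply (i) to the function $\psi$ in (1.3) with $\epsilon=1/(2\kappa)$. The resulting estimator for $f$ satisfies
$$\big\|y-\tfrac{L+\mu}{2}s\big\|\le\tfrac{L-\mu}{2}(1+\epsilon)\|s\|\le\tfrac L2\|s\|.\tag{3.2}$$
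Pairing with $s$ gives the first inequality in (3.1), and squaring gives the second. ∎

### 3.2. Polylogarithmic dependence on the condition number

In this subsection, $\psi\in\mathcal C$ is convex. The state is a pair $(B,r)$. The positive definite matrix $B$ records how much negative curvature can still be tolerated, and $r>0$ is the weight not yet used. Every round will increase $\det B/r$.

For $0<\epsilon\le1/2$, let $K=2^\ell$ be the least power of two with $K\ge256n^2$, and put
$$\delta=\epsilon/3,\qquad\gamma=(4\cdot10^4\,nK^2)^{-1}.$$
Let $T\ge2n$ be the least integer such that $e^{\gamma T}\ge\Xi:=n(T^2/\delta)^{n+1}$. Set
$$m=2\lceil\log_2\Xi\rceil,\qquad\eta=(2500\,nmK)^{-1},\qquad\zeta=2^{-m/4}/(32n^2).$$
Then $T=\mathcal O(n^6\log(n/\epsilon))$ and $m=\mathcal O(n\log(n/\epsilon))$.

Start from $(B_0,r_0)=(\delta I,1)$. For $t<T$, round $t$ with state $(B,r)$ proceeds as follows.

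1. Set $V=\sqrt r\,B^{-1/2}$. For $0\le i\le m$, set $\tau_i=2^{-i}\Delta_t$ and
$$c_i=\tau_i^{-2}\sum_{j=1}^n\big[\psi(x+\tau_iv_j)+\psi(x-\tau_iv_j)-2\psi(x)\big].$$
2. Set $b_i=2^{m/2-i}$ for $i\le0$, and $b_i=\max\{b_{i-1}/2,c_i,1\}$ for $1\le i\le m$. Put $w_i=\eta/b_{i-\ell}$.
3. For $1\le i\le m$, return $G(x;V,\tau_i)$ with weight $rw_i$.
4. Compute
$$w=\sum_{i=1}^mw_i,\qquad\Gamma=\sum_{i=1}^mw_i\max\{c_i,1\},\qquad\widehat P=\sum_{i=1}^mw_i\widehat R(x;V,\tau_i)V.$$
5. With $X=\operatorname{sym}\widehat P-\frac{\Gamma}{16n}I$, pass to the state
$$B^+=B^{1/2}(I+X)B^{1/2},\qquad r^+=r(1-w).$$

A final round returns $G(x;I,\Delta_T)$ with weight $r_T$. The weights then sum to one.

We analyze a round in the coordinates $x=Vz$, with $V$ fixed. Put $\varphi(z)=\psi(Vz)$. Then $VG(Vz;V,\tau_i)$ is the coordinate central difference of $\varphi$. Its Jacobian in $z$ is $P_i=R_iV$, where $R_i=R(x;V,\tau_i)$. The next lemma shows that second differences at one radius control the next smaller radius.

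**Lemma 3.3.** *For $1\le i\le m$, we have $0\le c_i\le2c_{i-1}$ and*
$$\operatorname{tr}P_i\ge c_i/2,\qquad\|VG(x;V,\tau_i)-\nabla\varphi(z)\|\le\tau_ic_i/2,$$
$$\|P_i\|_F\le4\sqrt n\,c_{i-1},\qquad\|\nabla_zc_i\|\le8n\,c_{i-1}/\tau_i.$$

*Proof.* The function $D(u)=\varphi(z+u)-\varphi(z)-\nabla\varphi(z)^\top u$ is convex and nonnegative, with $D(0)=0$. We have
$$\tau_i^2c_i=\sum_j\big[D(\tau_ie_j)+D(-\tau_ie_j)\big].$$
The inequalities $D(u/2)\le D(u)/2$ and $\nabla D(u)^\top u\ge D(u)$ give $c_i\le2c_{i-1}$ and the trace bound. The $j$-th entry of the central difference error is $[D(\tau_ie_j)-D(-\tau_ie_j)]/(2\tau_i)$, which gives the error bound.

Put $a_j=D(2\tau_ie_j)+D(-2\tau_ie_j)$, so that $\sum_ja_j=4\tau_i^2c_{i-1}$. For $u\in\{\tau_ie_j,-\tau_ie_j\}$, convexity gives
$$\pm\tau_i\partial_kD(u)\le D(u\pm\tau_ie_k)\le(a_j+a_k)/2.$$
Therefore $|[P_i]_{jk}|\le(a_j+a_k)/(2\tau_i^2)$ and $|\partial_kc_i|\le\tau_i^{-3}\sum_j(a_j+a_k)$. Taking norms proves the last two bounds. ∎

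**Lemma 3.4.** *Suppose that $r\le1$ and $\|V\|_F^2\le2^{m/2}$. Then $\|X\|\le1/2$, $w\le1/2$, and*
$$s^\top Y_t\ge s^\top(B^+-B)s-o(\|s\|^2)\quad\text{as }x'\to x,\tag{3.3}$$
$$\frac{\det B^+}{r^+}\ge e^{\gamma}\,\frac{\det B}{r},\qquad\sqrt{\operatorname{tr}B^+}\le\sqrt{\operatorname{tr}B}+\frac12.\tag{3.4}$$

*Proof.* We begin with the weights. Since $c_0\le\|V\|_F^2\le b_0$, Lemma 3.3 gives $b_{i-1}/2\le b_i\le2b_{i-1}$. Thus $\eta/K\le w_ib_i\le\eta K$.

Call $i\in\{1,\dots,m\}$ active if $b_i=\max\{c_i,1\}$. The quantity $\log_2b_i$ starts at $m/2$ and stays nonnegative. It falls by one at an inactive index and rises by at most one at an active index. Hence at least $m/4$ indices are active, and
$$4\gamma=\frac{\eta m}{4K}\le\Gamma\le\eta mK=\frac1{2500n}.\tag{3.5}$$

Let $P=\sum_{i=1}^mw_iP_i$. Note that $w\le\Gamma$, $w_i\le2w_{i-1}$ and $w_0c_0\le\eta/K\le\Gamma$. Lemma 3.3 and (2.1) then give
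$$\operatorname{tr}P+w\ge\frac\Gamma2,\qquad\|P\|_F\le8\sqrt n\sum_{i=0}^{m-1}w_ic_i\le16\sqrt n\,\Gamma,\qquad\|\widehat P-P\|_F\le\frac{\Gamma}{32n}.\tag{3.6}$$
Consequently, $\|X\|_F\le17\sqrt n\,\Gamma\le1/2$.

Next we prove (3.3). We claim that the pointwise Lipschitz constant of $\log b_i$ in $z$ is at most $16n/\tau_i$ for $i\ge1$; it is zero for $i\le0$. It suffices to check the terms attaining the maximum that defines $b_i$. Induction handles $b_{i-1}/2$. If $b_i=c_i$, then $c_{i-1}\le2c_i$, and Lemma 3.3 gives $\|\nabla_zc_i\|/c_i\le16n/\tau_i$. This proves the claim.

Because of the lag $\ell$, the pointwise Lipschitz constant of $w_i$ is at most $16nw_i/(K\tau_i)$. Put $d=V^{-1}s$. By (2.3) and Lemma 3.3,
$$\|r^{-1}VY_t-Pd\|\le\sum_{i=1}^m\frac{16nw_i}{K\tau_i}\,\frac{\tau_ic_i}{2}\,\|d\|+o(\|d\|)\le\frac{\Gamma}{32n}\|d\|+o(\|d\|).$$
Together with the last bound in (3.6), this gives $s^\top Y_t\ge r\,d^\top Xd-o(\|s\|^2)$. Since $r\,d^\top Xd=s^\top B^{1/2}XB^{1/2}s$, we obtain (3.3).

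For (3.4), the bounds (3.5) and (3.6) imply $\operatorname{tr}X\ge\operatorname{tr}P-\Gamma/8$ and $\|X\|_F^2\le\Gamma/8$. Hence
$$\log\det(I+X)-\log(1-w)\ge\operatorname{tr}X-\|X\|_F^2+w\ge\Gamma/4\ge\gamma.$$
This is the first inequality.

Cocoercivity of $\nabla\psi$, applied to each row of $R_i$, gives $\|R_i\|_F^2\le\operatorname{tr}P_i$. Thus $\bar R=\sum_{i=1}^mw_iR_i$ satisfies $\|\bar R\|_F^2\le w\operatorname{tr}P\le1$. Since $X\preceq\operatorname{sym}P$ and $P=\bar RV$,
$$\operatorname{tr}B^+-\operatorname{tr}B\le\operatorname{tr}(PB)=\sqrt r\operatorname{tr}(\bar RB^{1/2})\le\sqrt{\operatorname{tr}B}.$$
The second inequality follows. ∎

Iterating this lemma gives the main result of the subsection.

**Theorem 3.5.** *Under Assumption 1.1, for every $\Delta>0$ there is an estimator with $\mathcal O(n^9\log^2(n\kappa))$ values such that $\|g-\nabla f\|\le L\Delta$ and $y^\top s\ge\frac\mu2\|s\|^2$ for all $x,x'$.*

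*Proof.* Apply the construction to $\psi=(f-\frac\mu2\|\cdot\|^2)/L$ with $\epsilon=1/(2\kappa)$.

Suppose that Lemma 3.4 applies in all rounds before $t$, where $t\le T$. Then $r_t\le1$, and (3.4) gives
$$\operatorname{tr}B_t\le(\sqrt n+T/2)^2\le T^2,\qquad\det B_t/r_t\ge\delta^ne^{\gamma t}.\tag{3.7}$$
Therefore
$$r_t\operatorname{tr}B_t^{-1}\le nT^{2(n-1)}\,\frac{r_t}{\det B_t}\le\Xi\le2^{m/2}.$$
For $t<T$, the left side is $\|V\|_F^2$ in round $t$. By induction, the lemma applies in every round $t<T$.

The states satisfy $2^{-T}\delta I\preceq B_t\preceq T^2I$ and $2^{-T}\le r_t\le1$. The numbers $c_i$ are regular and $b_i\ge1$, so the weights and the state updates are regular. Hence Assumption 2.1 holds, and we apply Lemma 2.2 with the present $\delta$.

By (3.7), $r_T\le(T^2/\delta)^n/\Xi\le\delta/n$. The final round thus has $\|Y_T\|\le r_T\sqrt n\|s\|\le\delta\|s\|$. Summing (3.3) and using (2.4), the estimator for $\psi$ satisfies
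$$y^\top s\ge s^\top(B_T-B_0)s-2\delta\|s\|^2-o(\|s\|^2)\ge-\epsilon\|s\|^2-o(\|s\|^2).$$
Integration along segments removes the last term. The estimator for $f$ then satisfies $y^\top s\ge(\mu-L\epsilon)\|s\|^2=\frac\mu2\|s\|^2$. It uses $\mathcal O(n^2mT)$ values. ∎

## 4. Lower Bounds on the Number of Function Values

Both lower bounds hide a direction of negative curvature between the sample points. We use the following extension theorem.

**Lemma 4.1** (Wells [15], Le Gruyer [9]; see [8, Section 1]). *Let a number $\varphi_u$ and a vector $p_u$ be given at each point $u$ of a finite subset of $\mathbb R^n$. For $u\ne v$, put*
$$A_{uv}=\frac{2(\varphi_u-\varphi_v)+(p_u+p_v)^\top(v-u)}{\|u-v\|^2},\qquad B_{uv}=\frac{\|p_u-p_v\|}{\|u-v\|}.$$
*If $\sqrt{A_{uv}^2+B_{uv}^2}+|A_{uv}|\le1$ for all pairs, then some $\psi\in\mathcal C$ satisfies $\psi(u)=\varphi_u$ and $\nabla\psi(u)=p_u$ at all these points.*

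Every run samples at least $n+1$ points, since it must detect the slope of an added affine function. For a finite set $M$, let $U(M)$ be the set of unit vectors $(u-v)/\|u-v\|$ with distinct $u,v\in M$.

**Lemma 4.2.** *Consider a monotone estimator, a finite set $M$, and a quadratic form $q(u)=\frac12u^\top Eu$ with $E$ symmetric. Suppose that the run at the origin samples only points of $M$ whenever the function $\psi$ in (1.3) agrees on $M$ with a multiple of $q$. Then*
$$\max_{d\in U(M)}\|Ed\|\ge\rho\|E\|.\tag{4.1}$$

*Proof.* Suppose not. After multiplying $q$ by a constant, the left side of (4.1) is less than one, and $E$ has a unit eigenvector $e$ with eigenvalue $-\nu<-1/\rho$.

Let $s=\alpha e$ with $\alpha>0$ small. For $u\in M$, prescribe the value $q(u)$ at $u$ and the value $q(u)+s^\top Eu$ at $u+s$. Prescribe the gradient $Eu$ at both points.

For each pair $(u,u+s)$, both quantities in Lemma 4.1 vanish. For a pair in $M$, we have $A_{uv}=0$ and $B_{uv}<1$. The quantities for all other pairs converge to the latter ones as $\alpha\to0$. Thus the data extend to some $\psi\in\mathcal C$ when $\alpha$ is small.

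The corresponding $f$ satisfies
$$f(s+u)=f(u)+a^\top u+\text{const}\quad(u\in M),\qquad a=\tfrac{L+\mu}{2}(1-\rho\nu)s.$$
By induction on the samples, the run on $f$ at $s$ coincides with the run at the origin on $f$ plus this affine function. Hence $y=g(s)-g(0)=a$ and $y^\top s<0$, a contradiction. ∎

### 4.1. Fixed stencils

**Theorem 4.3.** *A monotone estimator with a fixed stencil of $N$ points satisfies*
$$N\ge\left(\frac{\kappa+1}{2\sqrt\kappa}\right)^{(n-1)/2}.$$
*The forward difference is monotone if and only if $\kappa\le(\sqrt n+1)/(\sqrt n-1)$, whatever its radius.*

*Proof.* Let $M$ be the stencil. Lemma 4.2 with $E=ee^\top$ shows that every unit vector $e$ satisfies $|e^\top d|\ge\rho$ for some $d\in U(M)$.

Take $e$ uniform on the sphere. For fixed $d$, the variable $1-(e^\top d)^2$ has density proportional to $z^{(n-3)/2}(1-z)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the distribution function is at most $z^{(n-1)/2}$. A union bound gives $N^2(1-\rho^2)^{(n-1)/2}\ge1$. Since $1-\rho^2=4\kappa/(\kappa+1)^2$, the first claim follows.

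For the forward difference, $e=(1,\dots,1)^\top/\sqrt n$ shows that $\rho\le1/\sqrt n$ is necessary. It is also sufficient, because the forward difference of $\psi\in\mathcal C$ has a Jacobian whose rows have norm at most one. ∎

Gaussian and spherical smoothing are not exact on affine functions, but the argument covers them when both points use the same directions. In that case the construction gives $y=\Sigma a$ with $\Sigma\succeq0$, so $y^\top s\le0$. With fewer points than in Theorem 4.3, every draw of directions therefore violates (1.2) for some $f$ and some step.

### 4.2. Adaptive estimators

**Theorem 4.4.** *Every monotone estimator with $N$ values satisfies*
$$N\ge\frac{n^2}{2}-\frac{21}{\rho}\,n^{3/2}\log n.$$

*Proof.* We may assume $N\le n^2$. Let $M$ be the set sampled at the origin when $\psi=0$. Let $\mathcal S$ be the space of traceless symmetric matrices $E$ with $u^\top Eu=0$ for all $u\in M$. Its dimension satisfies
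$$p\ge n(n+1)/2-1-N\ge n^2/2-N.$$
Any $\psi$ vanishing on $M$ produces the same run, so (4.1) holds for all $E\in\mathcal S$.

Let $\Pi$ be the Frobenius-orthogonal projection onto $\mathcal S$, and let $E_1,\dots,E_p$ be an orthonormal basis of $\mathcal S$. Take $\xi\sim\mathcal N(0,I)$, $e=\xi/\|\xi\|$ and $E=\Pi(\xi\xi^\top)$. Since each $E_k$ is traceless, $\mathbb E(e^\top E_ke)^2=2/(n(n+2))$. Therefore
$$\mathbb E\|E\|\ge\mathbb E\,e^\top Ee=\mathbb E\|\xi\|^2\sum_{k=1}^p\mathbb E(e^\top E_ke)^2=\frac{2p}{n+2}\ge\frac pn.$$

For $d\in U(M)$, the $i$-th entry of $Ed$ is $\xi^\top C\xi$, where $C=\Pi(e_id^\top)$ is traceless and $\|C\|_F\le1$. If $\nu_j$ are the eigenvalues of $C$, then
$$\mathbb E\exp(\xi^\top C\xi/4)=\prod_j(1-\nu_j/2)^{-1/2}\le\exp(1/8).$$
The set $U(M)$ is symmetric and has at most $N^2$ elements. Jensen's inequality gives
$$\mathbb E\max_{d\in U(M)}\|Ed\|\le\sqrt n\,\big(4\log(nN^2)+\tfrac12\big)\le21\sqrt n\log n.$$
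Taking expectations in (4.1), we obtain $p\le21\rho^{-1}n^{3/2}\log n$, which proves the claim. ∎

## 5. Discussions and conclusions

### 5.1. Consequences and limitations

Both estimators meet the gradient accuracy requirement of [10, Assumption 2.1]. With a fixed $\Delta$, they keep the BFGS matrices positive definite along any sequence of nonzero steps, without skipped updates. The inequalities (3.1) are the hypotheses on the update pairs in Byrd and Nocedal [7, Theorem 2.1].

By (3.2), the proximal gradient map built from the first estimator is a contraction for the step size $2/(L+\mu)$. Thus $g+\partial h$ has a unique zero. Strong convexity places it within $\kappa\Delta$ of the solution of (1.1).

The constructions use exact values at rapidly shrinking radii. They are complexity results, and we make no claim about floating-point performance.

The lower bounds concern memoryless estimators under Assumption 1.1 alone. They do not restrict a method that recomputes both gradients after seeing the step. If $\nabla^2f$ is also $L_H$-Lipschitz, the forward-difference Jacobian differs from $\nabla^2f$ by at most $\sqrt nL_H\Delta/2$, so a small fixed radius suffices. Liu and Fan [10] ask for lower bounds on the number of smoothing samples. Section 4.1 gives one in the worst case over $f$, but it does not settle their probabilistic question for a fixed $f$.

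### 5.2. Conclusions

Guaranteeing the curvature condition for all steps costs exponentially many values on a fixed stencil. With adaptive sampling, the cost is polynomial in $n$ and $\log\kappa$. For fixed $\kappa>1$, the optimal number of values lies between $(1/2-o(1))n^2$ and $\mathcal O(n^3)$. We have not closed this gap, and we do not know whether an adaptive estimator needs any dependence on $\kappa$ as $\kappa\to\infty$.
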